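# A short proof of Catoni's sharp large deviations estimates for simulated annealing

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** — We consider Metropolis annealing on a finite set, with a symmetric irreducible communication kernel. In 1991 Catoni described the exit time and exit point of a cycle, and the law of the chain conditioned to stay in it, with sharp multiplicative constants. His estimates are uniform over the non-increasing schedules that start cold enough and satisfy a divergence condition. We prove the five assertions of his theorem without any induction on cycles. At constant temperature, Green functions are ratios of exponential sums in the inverse temperature. Once the leading exponential is removed, their total variation near zero temperature is exponentially small. A Doob transform therefore carries constant-temperature estimates over to all these schedules.

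*Key words:* Simulated annealing, exit from a cycle, non-stationary Markov chains, Doob transform.

**RÉSUMÉ.** — Nous redémontrons, sous les mêmes hypothèses et sans récurrence sur les cycles, les estimées précises de Catoni pour le recuit de Metropolis sur un ensemble fini. Une transformation de Doob et un argument de variation bornée les ramènent à des estimées à température constante.

**Contents.** Introduction. 1. The model. 2. Statement of the estimates. 3. Application to convergence. 4. From constant temperature to cooling schedules. 5. Proof of the estimates. Conclusion. 6. Appendix.

## INTRODUCTION

Simulated annealing looks for the minima of an energy by running a Metropolis chain at a decreasing temperature. At low temperature the chain spends long periods in traps, the cycles of Freidlin and Wentzell [8]. Three questions arise about a cycle. When does the chain leave it? Through which point? Where is the chain in the meantime? In order to compare schedules, one needs answers that are uniform in the schedule, even when the temperature drops abruptly.

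Hajek [9] found the necessary and sufficient condition for convergence to the ground states, through estimates of exit times proved by induction. Tsitsiklis [15] worked on intervals of nearly constant temperature. Holley and Stroock [10] used Dirichlet forms and bounds along paths. Catoni [2, Theorem 2.25] answered the three questions with sharp constants, uniformly in the schedule. His proof is a simultaneous induction on five properties of cycles. It requires a study of the jumps between the subcycles of an arbitrary domain, a spectral analysis of a rescaled chain, and a calculus of compositions of kernels.

The later treatments of Catoni [3, 4], Trouvé [14] and Catoni and Cerf [5] aim at exponential orders rather than sharp constants. The closest later work we know is that of Miclo [12]. In continuous time and for general cost functions, he obtains by semigroup techniques a criterion for weak convergence of the renormalized exit time and the exit point. We know of no proof of the full theorem of [2] other than the original one.

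We prove that theorem under its original hypotheses, in three steps.

1. One change of measure compares an exit kernel under a monotone schedule with its total mass at constant temperature (Proposition 4.4). The estimates indexed by the final time follow from those indexed by the initial time by transposing a matrix.
2. At constant temperature we need only two estimates of Green functions (Lemma 5.1). Both come from the Cauchy–Schwarz inequality along a path.
3. The conditional law inside a cycle follows from the monotonicity of the unnormalized Gibbs weights and from a coupling of two independent copies.

Several ingredients are borrowed. Anily and Federgruen [1] used the bounded variation of rational expressions in the transition probabilities to control the invariant measures of annealing. A similar device appears in stochastic games [11]. Test functions built from the chain at a frozen temperature are a common tool. The change of measure is Doob's [6], and the appendix is standard electrical network theory [7]. Monotone unnormalized invariant measures are used, with the opposite monotonicity, in [13]. Our contribution is to apply bounded variation to the Doob transform and to its mean lifetime, and to show that this replaces the induction.

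No result of these papers is assumed. In particular Proposition 4.5 of [2], the step of the induction that describes jumps between subcycles, is neither used nor reproved.

## 1. THE MODEL

### 1.1. The annealing chain

DEFINITION 1.1. — A *landscape* consists of a finite set $E$, a non-constant function $U:E\to\mathbb R$, and a symmetric irreducible Markov matrix $q$ on $E$. Paths and connectedness refer to the graph $\{q>0\}$. For $\beta>0$, $p=p_\beta$ is the Markov matrix with
$$p_\beta(x,y)=q(x,y)\,e^{-\beta(U_y-U_x)^+},\qquad x\ne y. \tag{1}$$

DEFINITION 1.2. — A *schedule* is a non-increasing sequence $(T_k)_{k\ge1}$ of positive numbers. We put $\beta_k=1/T_k$, and $\beta_k=\beta_1$ for $k\le0$. The chain $X$ moves from time $k-1$ to time $k$ according to $p_{\beta_k}$. Its law when started from $i$ at time $m\in\mathbb Z$ is $P_{i,m}$. The set $\mathscr G(T_0,D)$ consists of the schedules with $T_1\le T_0$ and $\sum_{k\ge1}e^{-D\beta_k}=\infty$.

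If a schedule belongs to $\mathscr G(T_0,D)$, so do its shifts $(T_{m+k})_{k\geq1}$.

### 1.2. Cycles

DEFINITION 1.3. — A *cycle* is a singleton or a connected component of a set $\{U\le\lambda\}$. For a cycle $C$ we use the following notation.

- $U(C)=\min_C U$, and $F(C)$ is the set of points of $C$ where this minimum is reached.
- $B(C)$ is the set of points outside $C$ that have a neighbour in $C$.
- The *depth* is $H(C)=\min_{j\in B(C)}(U_j-U(C))^+$, with $H(E)=\infty$.
- The *principal boundary* is $\tilde B(C)=\{j\in B(C):U_j\le U(C)+H(C)\}$.
- $q(C,j)=\sum_{x\in C}q(x,j)$ and $q(C)=\sum_{j\in\tilde B(C)}q(C,j)$.
- $H'(C)$ is the largest depth of a subcycle that does not contain all of $F(C)$, and $H''(C)$ is the largest depth of a subcycle disjoint from $F(C)$. An empty maximum is $0$.
- $U(x,y)$ is the minimum, over paths from $x$ to $y$ in $C$, of the highest energy on the path, endpoints included.

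A cycle with at least two points is a component of a level set, so it has positive depth.

LEMMA 1.4. — *Let $H(C)>0$ and $L=\max_CU$. Then $H''(C)\le H'(C)\le L-U(C)<H(C)$. Moreover, for $x\in C$,*
$$\max_{f\in F(C)}U(x,f)\le U_x+H'(C),\qquad \min_{f\in F(C)}U(x,f)\le U_x+H''(C).$$

*Proof.* — The set $C$ is a component of $\{U\le L\}$, so $U>L$ on $B(C)$. A strict subcycle has a boundary point in $C$, so its depth is at most $L-U(C)$. This gives the first assertion.

Let $Z$ be $\{f\}$ or $F(C)$, and let $\ell=\min_{y\in Z}U(x,y)$. If $\ell>U_x$, the component of $x$ in $\{U<\ell\}$ is a subcycle of $C$. It is disjoint from $Z$ and has depth at least $\ell-U_x$.

*End of the proof of Lemma 1.4.*

## 2. STATEMENT OF THE ESTIMATES

The definitions of this section are those of [2], written with inverse temperatures.

DEFINITION 2.1. — For $A\subset E$, let $\tau(A,m)=\inf\{n>m:X_n\notin A\}$. For $i\in E$ and $j\notin A$, the *exit kernel* $M(A)_i^j$ is given by
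$$M(A)_{i,m}^{j,n}=P_{i,m}\big(\tau(A,m)=n,\ X_n=j\big). \tag{2}$$

For $A\subset C$, $i\in C$ and $j\in B(C)$, this is the kernel denoted $M(A,E-C)$ in [2]. In general, a *kernel* is a family $W_m^n\ge0$, indexed by integers $m<n$, which may depend on the schedule. We write $W_m^{n\to}=\sum_{k\ge n}W_m^k$ and $W_{\leftarrow m}^n=\sum_{k\le m}W_k^n$. *Constants* never depend on the schedule or on the times.

DEFINITION 2.2. — A kernel $Q$ is of class $\mathscr D^r(D,c,b)$ if $\sum_nQ_m^n=1$ for all $m$ and
$$Q_m^{n\to}\le(1+b)\prod_{k=m+1}^{n-1}(1-ce^{-D\beta_k}). \tag{3}$$
It is of class $\mathscr D^l(D,c,b)$ if $\sum_mQ_m^n=1$ for all $n$ and $Q^n_{\leftarrow m}$ satisfies the same bound.

A kernel $W$ is of class $\mathscr E^r(V,a,D,b)$ if there are constants $\alpha,c>0$ and kernels $Q,\tilde Q$ of class $\mathscr D^r(D,c,b)$ such that
$$(1-e^{-\alpha\beta_1})\,a\,e^{-V\beta_n}\,Q_m^n\ \le\ W_m^n\ \le\ (1+e^{-\alpha\beta_1})\,a\,e^{-V\beta_{m+1}}\,\tilde Q_m^n. \tag{4}$$
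The class $\mathscr E^l$ is defined in the same way from $\mathscr D^l$, and $\mathscr E=\mathscr E^r\cap\mathscr E^l$.

A kernel $W$ is of class $\mathscr E_-(V,D)$ if, for some positive constants $a,b,c$, the bound $W_m^n\le ae^{-V\beta_{m+1}}Q_m^n$ holds with a $Q$ of class $\mathscr D^r(D,c,b)$ and also with a $Q$ of class $\mathscr D^l(D,c,b)$.

DEFINITION 2.3. — A kernel $W$ is *adjacent* to a sequence $(\rho_k)$ if there is a constant $\alpha>0$ with the following property. Whenever $m\le n_1\le n_2$ and $\sum\rho_k>e^{-\alpha\beta_{m+1}}$, we have
$$\Big|\sum\rho_kW_m^{k\to}-\sum W_m^k\Big|\le e^{-\alpha\beta_{m+1}}\sum W_m^k. \tag{5}$$
All these sums run over $n_1<k\le n_2$.

DEFINITION 2.4. — A set $Z\subset C$ is a *concentration set* of class $\mathscr O(D,T_0,\lambda,\alpha)$ if
$$\left|P_{i,m}\big(X_n\in Z\mid\tau(C,m)>n\big)-\frac{|Z\cap F(C)|}{|F(C)|}\right|\le e^{-\alpha\theta} \tag{6}$$
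whenever $i\in C$, $1/T_0\le\theta\le\beta_1$, $\sum_{k=m+1}^ne^{-D\beta_k}\ge e^{\lambda\theta}$, and the conditional probability is defined.

THEOREM 2.5 (Catoni [2, Theorem 2.25]). — *Let $C$ be a cycle of a landscape, and write $F,B,H,H',H''$ for $F(C),\dots,H''(C)$. Let $\lambda>0$. There are positive constants $T_0,\alpha,b$ such that the following hold for all $i\in C$, $f\in F$ and $j\in B$.*

$(\mathscr P_1)$ *In $\mathscr G(T_0,H')$, the kernel $M(C\setminus\{f\})_f^j$ is of class*
$$\mathscr E\big((U_j-U(C))^+,\ q(C,j),\ H',\ b\big),$$
*and $M(C\setminus\{f\})_i^j$ is of class $\mathscr E_-\big((U_j-U(i,f))^+,H'\big)$.*

$(\mathscr P_2)$ *In $\mathscr G(T_0,H)$, the kernel $M(C)_i^j$ is of class*
$$\mathscr E^r\big((U_j-U(C)-H)^+,\ q(C,j)/q(C),\ H,\ e^{-\alpha\beta_1}\big),$$
*and $e^{-H\beta_{m+1}}M(C)_{i,m}^{j,n}$ is of class*
$$\mathscr E^l\big((U_j-U(C))^+,\ q(C,j)/q(C),\ H,\ e^{-\alpha\beta_1}\big).$$

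$(\mathscr P_3)$ *In $\mathscr G(T_0,H')$, $\{f\}$ is a concentration set of class $\mathscr O(H',T_0,\lambda,\alpha)$.*

$(\mathscr P_4)$ *In $\mathscr G(T_0,H'')$, $F$ is a concentration set of class $\mathscr O(H'',T_0,\lambda,\alpha)$.*

$(\mathscr P_5)$ *In $\mathscr G(T_0,H)$, the kernels $M(C)_i^j$ with $j\in\tilde B(C)$, and the kernel $\sum_{j\in B}M(C)_i^j$, are adjacent to $\rho_k=q(C)|F|^{-1}e^{-H\beta_k}$.*

*For $C=E$ the boundary is empty, and the statement consists of $(\mathscr P_3)$ and $(\mathscr P_4)$.*

In the proofs, $\alpha$, $c$ and $T_0$ may be decreased finitely many times. An error $O(e^{-\alpha\beta_1})$ becomes at most $e^{-\alpha\beta_1}$ after $\alpha$ is halved and $T_0$ is lowered. We use this without comment.

## 3. APPLICATION TO CONVERGENCE

We first recover Theorem 3.3 of [2], whose first two parts are due to Hajek [9]. This section is not used later.

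THEOREM 3.1. — *Consider any landscape and any schedule.*

1. *The exit time from a cycle $C\ne E$ is almost surely finite, for all starting points and times, if and only if $\sum_k e^{-H(C)\beta_k}=\infty$.*
2. *$P(X_n\in F(E))\to1$ if and only if $T_n\to0$ and $\sum_ke^{-H''(E)\beta_k}=\infty$.*
3. *The law of $X_n$ tends to the uniform law on $F(E)$, for all starting points and times, if and only if $T_n\to0$ and $\sum_ke^{-H'(E)\beta_k}=\infty$.*

*Proof.* — The matrices $p_\beta$ have a common support. They are irreducible, and they are aperiodic because $U$ is not constant. Hence $X_n$ charges every state for large $n$.

If $T_n$ has a positive limit, the transition matrices converge to a primitive matrix. Exit times are then finite, the series diverge, and the law of $X_n$ tends to a Gibbs law with full support. The three equivalences hold in this case.

Suppose that $T_n\to0$. For sufficiency, shift the schedule by $l$. Apply $(\mathscr P_2)$, summed over $\tilde B(C)$, for part 1. Apply $(\mathscr P_4)$ and $(\mathscr P_3)$, with $C=E$ and $\theta=\beta_{l+1}$, for parts 2 and 3. Let $n\to\infty$ and then $l\to\infty$.

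For necessity, let $C\neq E$ be a cycle whose series converges. Then $H(C)>0$, and inequality (18) below gives
$$\min_{x\in C}P_{x,l}(\tau(C,l)=\infty)\to1\qquad(l\to\infty).$$
The chain can stay in $C$ until time $l$ with positive probability, so part 1 follows. For part 2, take $C$ of depth $H''(E)$ disjoint from $F(E)$. For part 3, take $C$ of depth $H'(E)$ missing a ground state, and start in $C$ at a late time.

*End of the proof of Theorem 3.1.*

## 4. FROM CONSTANT TEMPERATURE TO COOLING SCHEDULES

### 4.1. Ratios of exponential sums

Let $\mathscr R$ be the field of ratios of finite sums $\sum_ka_ke^{-v_k\beta}$, with real $a_k$ and $v_k$, viewed as functions of large $\beta$. Signs, limits and equivalents in $\mathscr R$ refer to $\beta\to\infty$. The entries of $p_\beta$ belong to $\mathscr R$.

Let $\varphi\in\mathscr R$ be non-zero. Factoring out the leading terms of its numerator and denominator gives $a\ne0$, $v\in\mathbb R$ and $\alpha>0$ such that
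$$\varphi(\beta)=ae^{-v\beta}\big(1+O(e^{-\alpha\beta})\big),\qquad \frac{\varphi'(\beta)}{\varphi(\beta)}=-v+O(e^{-\alpha\beta}). \tag{7}$$
We call $v$ the *order* of $\varphi$.

In this section $(s_k)$ is a monotone sequence, in either direction, whose terms exceed a large constant. We put $\varepsilon=\exp(-\alpha\inf_ks_k)$. All estimates are uniform in this sequence and in its length.

LEMMA 4.1. — *Let $(\varphi_x)_{x\in A}$ be finitely many positive elements of $\mathscr R$, with orders $v_x$. Uniformly in $x_1,\dots,x_{l-1}\in A$,*
$$\prod_{k=1}^{l-1}\frac{\varphi_{x_k}(s_{k+1})}{\varphi_{x_k}(s_k)}=(1+O(\varepsilon))\exp\Big(-\sum_{k=1}^{l-1}v_{x_k}(s_{k+1}-s_k)\Big). \tag{8}$$

*Proof.* — Integrate the second formula of (7), for $\varphi_{x_k}$, between $s_k$ and $s_{k+1}$. By monotonicity these intervals do not overlap. The errors therefore add up to $O\big(\int_{\inf s}^\infty e^{-\alpha\beta}d\beta\big)=O(\varepsilon)$.

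*End of the proof of Lemma 4.1.*

### 4.2. Survival probabilities

DEFINITION 4.2. — Let $K$ be a non-negative matrix over $\mathscr R$, indexed by a finite set $A$, and let $D\geq0$. We say that $K$ has *depth at most $D$* if its Green matrix $G=\sum_{n\ge0}K^n$ is finite for large $\beta$ and $\operatorname{tr}G=O(e^{D\beta})$. We call it *coherent* if, in addition,
$$G(x,y)G(y,x)\sim G(x,x)G(y,y),\qquad x,y\in A. \tag{9}$$

By Cramer's rule, $G=(I-K)^{-1}$ has entries in $\mathscr R$. Both properties are preserved by transposition and by conjugation with a positive diagonal matrix over $\mathscr R$. The first also passes to principal submatrices.

LEMMA 4.3. — *Let $K$ be substochastic and of depth at most $D$. There are constants $c\in(0,\frac12]$ and $\Lambda\geq1$ such that, entrywise,*
$$K(s_1)\cdots K(s_l)\mathbf 1\le\Lambda\,(1+O(\varepsilon))\prod_{k=1}^l(1-ce^{-Ds_k}). \tag{10}$$
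*If $K$ is coherent, one may take $\Lambda=1$.*

*Proof.* — We have $G(x,y)=\pi(x,y)G(y,y)$, where $\pi(x,y)$ is the probability that the killed chain started at $x$ visits $y$. Hence the mean lifetime $t=G\mathbf 1$ is at most $\operatorname{tr}G$. The functions
$$\varphi_x=1+e^{-D\beta}t_x$$
thus belong to $\mathscr R$ and have order $0$. Let $\Lambda$ be the ratio of the largest of their limits to the smallest. If $K$ is coherent, then $\pi(x,y)\to1$ for all $x,y$. In that case $t_x\sim\operatorname{tr}G$ for every $x$, and $\Lambda=1$.

Since $Kt=t-\mathbf 1$ and $\varphi$ is bounded, there is $c\in(0,\frac12]$ such that
$$K\varphi\le\varphi-e^{-D\beta}\mathbf 1\le(1-ce^{-D\beta})\varphi .$$
So the matrix $K^\varphi(x,y)=K(x,y)\varphi_y/\varphi_x$ has row sums at most $1-ce^{-D\beta}$. The weight of a path $x_0,\dots,x_l$ in $K(s_1)\cdots K(s_l)$ is its weight in $K^\varphi(s_1)\cdots K^\varphi(s_l)$ multiplied by
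$$\frac{\varphi_{x_0}(s_1)}{\varphi_{x_l}(s_l)}\prod_{k=1}^{l-1}\frac{\varphi_{x_k}(s_{k+1})}{\varphi_{x_k}(s_k)}.$$
By (7) and (8), this factor is at most $\Lambda(1+O(\varepsilon))$. Summing over paths gives (10).

*End of the proof of Lemma 4.3.*

### 4.3. The change of measure

Let $K$ be non-negative and of depth at most $D$ on a possibly empty set $A$. It need not be substochastic. Let $r$ be a row vector, $u$ a column vector and $d$ a scalar, all non-negative and over $\mathscr R$. Consider the kernel
$$W_m^{m+1}=d(\beta_{m+1}),\qquad W_m^n=r(\beta_{m+1})K(\beta_{m+2})\cdots K(\beta_{n-1})u(\beta_n)\quad(n\ge m+2). \tag{11}$$
Its total mass at constant temperature is $z=d+rGu$.

PROPOSITION 4.4. — *Assume that $z\sim ae^{-V\beta}$ with $a>0$ and $V\ge0$. There are constants $T_0,b>0$ such that the following hold in $\mathscr G(T_0,D)$.*

(i) *If the non-zero entries of $Gu$ have orders in $[0,V]$, then $W$ is of class $\mathscr E^r(V,a,D,b)$. The upper bound in (4) needs only that these orders be at least $0$, and the lower bound only that they be at most $V$.*

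(ii) *If the non-zero entries of $rG$ have orders in $[0,V]$, then $W$ is of class $\mathscr E^l(V,a,D,b)$.*

(iii) *If $K$ is coherent and $D>0$, then $b$ may be replaced by $e^{-\alpha\beta_1}$ in* (i) *and* (ii).

*Proof.* — Put $h=Gu$, so that $h=u+Kh$ and $z=d+rh$. A path with positive weight in (11) visits only states where $h>0$, so we discard the other states. This does not increase $\operatorname{tr}G$. If $K$ is coherent, it removes either nothing or all of $A$. Let $v_x$ be the order of $h_x$.

Given an infinite monotone sequence $(s_k)$, define a Markov chain with killing, whose $k$-th step uses the parameter $\beta=s_k$.

- At the first step it is killed with probability $d/z$, and enters $y$ with probability $r_yh_y/z$.
- At a later step, from $x$, it is killed with probability $u_x/h_x$, and moves to $y$ with probability $K^h(x,y)=K(x,y)h_y/h_x$.

Let $\zeta$ be the step at which it is killed. For $l\geq2$, consider the weight of a path $x_1,\dots,x_{l-1}$ in $r(s_1)K(s_2)\cdots K(s_{l-1})u(s_l)$. It equals the probability that the chain follows this path and has $\zeta=l$, multiplied by
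$$z(s_1)\prod_{k=1}^{l-1}\frac{h_{x_k}(s_{k+1})}{h_{x_k}(s_k)}=(1+O(\varepsilon))\,a\,e^{-\sigma},\qquad \sigma=Vs_1+\sum_{k=1}^{l-1}v_{x_k}(s_{k+1}-s_k). \tag{12}$$
Here we used (7) and (8). The same holds for $l=1$, with weight $d(s_1)$. If every $v_x$ lies in $[0,V]$, then $\sigma$ lies between $Vs_1$ and $Vs_l$.

The matrix $K^h$ is substochastic and diagonally conjugate to $K$. Lemma 4.3 gives
$$P(\zeta\ge l)\le\Lambda(1+O(\varepsilon))\prod_{k=2}^{l-1}(1-ce^{-Ds_k}). \tag{13}$$

For (i), fix $m$, take $s_k=\beta_{m+k}$ and put $Q_m^n=P(\zeta=n-m)$. By (13) and the divergence of $\sum e^{-D\beta_k}$, we have $\sum_nQ_m^n=1$. The product in (13) runs over $\beta_{m+2},\dots,\beta_{n-1}$. It lacks at most one factor of the product in (3), namely $1-ce^{-D\beta_{m+1}}\ge\frac12$. Hence $Q$ is of class $\mathscr D^r(D,c,b)$ for a constant $b$. We have $\sigma\ge V\beta_{m+1}$ if all $v_x\ge0$, and $\sigma\le V\beta_n$ if all $v_x\le V$. Summing over paths gives the two sides of (4).

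For (ii), apply the construction to the transposed data $(u^{\mathsf T},K^{\mathsf T},r^{\mathsf T},d)$, for which $h=(rG)^{\mathsf T}$. Fix $n$, take $s_k=\beta_{n+1-k}$ and put $Q_m^n=P(\zeta=n-m)$. The paths with $l=n-m$ again have total weight $W_m^n$. The sequence $(s_k)$ is eventually constant, so $\sum_mQ_m^n=1$. The product in (13) again runs over $\beta_{m+2},\dots,\beta_{n-1}$, so $Q$ is of class $\mathscr D^l(D,c,b)$. Finally $\sigma\in[V\beta_{m+1},V\beta_n]$, which gives (4).

For (iii), we have $\Lambda=1$, and the missing factor is $1-O(e^{-D\beta_1})$.

*End of the proof of Proposition 4.4.*

The exit kernel $M(A)_i^j$ has the form (11), with
$$K=p|_A,\qquad r=p(i,\cdot)|_A,\qquad u=p(\cdot,j)|_A,\qquad d=p(i,j).$$
Write $z_A(i,j)$ for its total mass at constant temperature. For $x\in A$ we have $(Gu)_x=z_A(x,j)$.

COROLLARY 4.5. — *Let $A\subset E$, $i\in E$ and $j\notin A$. Suppose that $p|_A$ has depth at most $D$ and that $z_A(i,j)\sim ae^{-V\beta}$ with $a>0$. Then $M(A)_i^j$ is of class $\mathscr E^r(V,a,D,b)$ in $\mathscr G(T_0,D)$, for some constants $T_0,b>0$.*

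*Proof.* — The $z_A(x,j)$ are probabilities, so their orders are non-negative. Proposition 4.4 (i) gives the upper bound.

For the lower bound, choose $A'\subset A$ minimal such that $z_{A'}(i,j)\sim ae^{-V\beta}$. For $x\in A'$, the Markov property at the first visit to $x$ at a positive time gives
$$0\le z_{A'}(i,j)-z_{A'\setminus\{x\}}(i,j)\le z_{A'}(x,j).$$
By minimality, $z_{A'}(x,j)$ is not $o(e^{-V\beta})$, so its order is at most $V$. Proposition 4.4 (i) gives the lower bound for $M(A')_i^j$, and $M(A')_i^j\le M(A)_i^j$.

*End of the proof of Corollary 4.5.*

## 5. PROOF OF THE ESTIMATES

We add a constant to $U$ so that $U(C)=0$. Put $w(x)=w_\beta(x)=e^{-\beta U_x}$ and $a_j=q(C,j)/q(C)$. We assume $0<H<\infty$ in Sections 5.1–5.3, and $0<H\le\infty$ in Section 5.4. The case $H=0$ is an explicit computation, given in Section 5.5.

### 5.1. Constant temperature

The matrix $p$ is reversible with respect to $w$. In the language of the appendix, an edge $xy$ with $x\neq y$ has resistance $e^{\beta\max(U_x,U_y)}/q(x,y)$. For $A\subset C$, let $G_A$ be the Green matrix of $p|_A$, and put $g_A(x,y)=G_A(x,y)/w(y)$. Fix $f\in F$ and write $C^*=C\setminus\{f\}$.

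LEMMA 5.1. — (a) *For $x,y\in C^*$, $g_{C^*}(x,y)=O(e^{\beta U(x,f)})$. Hence $p|_{C^*}$ has depth at most $H'$.*

(b) *For $x,y\in C$, $g_C(x,y)\sim e^{\beta H}/q(C)$. Hence $p|_C$ has depth at most $H$ and is coherent.*

*Proof.* — (a) Apply Lemma 6.1 to a path from $x$ to $f$ with highest energy $U(x,f)$. By Lemma 1.4, $G_{C^*}(x,x)=w(x)g_{C^*}(x,x)=O(e^{\beta H'})$.

(b) A path in $C$ followed by a step to $\tilde B(C)$ gives $g_C(x,x)=O(e^{\beta H})$. Any two points of $C$ are joined by a path of resistance $O(e^{\beta L})$, where $L=\max_CU<H$. By Lemma 6.1, the oscillation of $g_C(x,\cdot)$ on $C$ is $O(e^{\beta(H+L)/2})=o(e^{\beta H})$.

At constant temperature the chain leaves $C$ almost surely, so
$$1=\sum_{y\in C}G_C(x,y)\,p(y,B)=\sum_{y\in C}g_C(x,y)\sum_{j\in B}q(y,j)e^{-\beta U_j}.$$
The coefficients of the $g_C(x,y)$ are non-negative, and their sum is equivalent to $q(C)e^{-\beta H}$. Together with the oscillation bound, this proves (b).

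*End of the proof of Lemma 5.1.*

For $x\in A\subset C$ and $j\in B$ we have
$$z_A(x,j)=e^{-\beta U_j}\sum_{y\in A}g_A(x,y)\,q(y,j). \tag{14}$$
Lemma 5.1 therefore gives, for $x\in C^*$ and $x\in C$ respectively,
$$z_{C^*}(x,j)=O\big(e^{-\beta(U_j-U(x,f))}\big),\qquad z_C(x,j)\sim a_je^{-\beta(U_j-H)}. \tag{15}$$

### 5.2. Exit kernels

*Proof of $(\mathscr P_1)$.* — Take $A=C^*$ and $r=p(f,\cdot)|_A$. By (15), a chain started in $C^*$ at constant temperature leaves $C^*$ through $f$ with probability tending to $1$. Reversibility and $w(f)=1$ then give
$$(rG_{C^*})_y=w(y)\sum_{x\in C^*}G_{C^*}(y,x)\,p(x,f)\sim w(y),\qquad y\in C^*. \tag{16}$$
Consequently
$$z_{C^*}(f,j)=p(f,j)+\sum_{y\in C^*}(rG_{C^*})_y\,p(y,j)\sim q(C,j)e^{-\beta U_j}.$$
Corollary 4.5 shows that $M(C^*)_f^j$ is of class $\mathscr E^r(U_j,q(C,j),H',b)$. The orders in (16) are $U_y\in[0,U_j]$, so Proposition 4.4 (ii) gives the corresponding class $\mathscr E^l$. This proves the first assertion, and the second when $i=f$.

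Let $i\ne f$. If $z_{C^*}(i,j)=0$, the kernel $M(C^*)_i^j$ vanishes and there is nothing to prove. Otherwise $z_{C^*}(i,j)$ has order at least $U_j-U(i,f)$, by (15). Corollary 4.5 then gives the required bound with a kernel of class $\mathscr D^r$.

For the bound with $\mathscr D^l$, consider
$$W_m^n=M(C^*)_{f,m}^{j,n}+e^{-U(i,f)\beta_{m+1}}M(C^*)_{i,m}^{j,n}.$$
This kernel has the form (11). Its second term adds at most $e^{-\beta U(i,f)}G_{C^*}(i,y)=O(w(y))$ to (16). By (15), it adds $O(e^{-\beta U_j})$ to the total mass. All orders are therefore unchanged. Proposition 4.4 (ii) gives $W_m^n\le O(1)\,e^{-U_j\beta_{m+1}}Q_m^n$, with $Q$ of class $\mathscr D^l(H',c,b)$. Dropping the first term of $W$ gives the result.

*End of the proof of $(\mathscr P_1)$.*

*Proof of $(\mathscr P_2)$.* — Take $A=C$. By Lemma 5.1 (b), Proposition 4.4 (iii) applies with $D=H$.

By (15), the total mass of $M(C)_i^j$ and all entries of $G_Cu$ are equivalent to $a_je^{-\beta(U_j-H)}$. Proposition 4.4 (i) gives the first assertion.

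For the second, multiply $r$ and $d$ by $e^{-\beta H}$. The total mass becomes equivalent to $a_je^{-\beta U_j}$. Since $p(i,C)\to1$,
$$(rG_C)_y=e^{-\beta H}\sum_{x\in C}p(i,x)\,g_C(x,y)\,w(y)\sim w(y)/q(C).$$
This has order $U_y\in[0,U_j]$, so Proposition 4.4 (ii) applies.

*End of the proof of $(\mathscr P_2)$.*

### 5.3. The exit rate

*Proof of $(\mathscr P_5)$.* — Put $\rho(\beta)=q(C)|F|^{-1}e^{-\beta H}$. For $x\in C$, the kernel $\rho_nP_{x,m}(\tau(C,m)\ge n)$ has the form (11), with $K=p|_C$, $r=p(x,\cdot)|_C$, $u=\rho\mathbf 1$ and $d=\rho$. By Lemma 5.1 (b), every entry of $G_Cu$ tends to $1$, and the total mass is $(G_Cu)_x$.

Apply Proposition 4.4 (i), with $V=0$, to the schedule shifted by $n$. It gives
$$\sum_{k>n}\rho_kP_{x,n}(\tau(C,n)\ge k)=1+O(e^{-\alpha\beta_{n+1}}).$$
In the same way, $(\mathscr P_2)$ shows that under $P_{x,n}$ the exit occurs at $j\in\tilde B(C)$ with probability $a_j+O(e^{-\alpha\beta_{n+1}})$. By Lemma 4.3, the exit time is almost surely finite.

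Fix $i$ and $m$, and put $S_n=P_{i,m}(\tau(C,m)>n)$ and $\varepsilon=e^{-\alpha\beta_{m+1}}$. Let $W$ be one of the kernels in $(\mathscr P_5)$. Put $a=a_j$ if $W=M(C)_i^j$, and $a=1$ if $W$ is the sum. The Markov property at time $n\ge m$ gives
$$\sum_{k>n}\rho_kS_{k-1}=(1+O(\varepsilon))S_n,\qquad \sum_{k>n}W_m^k=(a+O(\varepsilon))S_n. \tag{17}$$
In particular $W_m^{k\to}=(a+O(\varepsilon))S_{k-1}$, and so $\sum_{k>n}\rho_kW_m^{k\to}=(a+O(\varepsilon))S_n$. Taking differences between $n_1$ and $n_2$, we see that both sums
$$\Sigma_1=\sum_{n_1<k\le n_2}W_m^k,\qquad\Sigma_2=\sum_{n_1<k\le n_2}\rho_kW_m^{k\to}$$
equal $a(S_{n_1}-S_{n_2})+O(\varepsilon S_{n_1})$.

Suppose that $\sum_{n_1<k\le n_2}\rho_k>\varepsilon^{1/3}$. We claim that $\Sigma_2\ge\frac a4\varepsilon^{1/3}S_{n_1}$. If $S_{n_2}\le S_{n_1}/2$, this follows from the expression just obtained. Otherwise it follows from the bound $W_m^{k\to}\ge\frac a2S_{n_2}$, valid for $k\le n_2$. Thus
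$$|\Sigma_2-\Sigma_1|=O(\varepsilon^{2/3})\Sigma_2\le\varepsilon^{1/3}\Sigma_1$$
when $T_0$ is small. This is (5), with exponent $\alpha/3$.

*End of the proof of $(\mathscr P_5)$.*

The first formula of (17), taken at times $m$ and $n$, also gives
$$P_{i,m}(\tau(C,m)\le n)\le\sum_{k=m+1}^n\rho_k+O(e^{-\alpha\beta_{m+1}}). \tag{18}$$
This inequality involves only $\beta_{m+1},\dots,\beta_n$. By shifting the schedule and freezing it after time $n$, we see that it holds whenever $T_{m+1}\le T_0$, with no divergence condition.

### 5.4. The law inside the cycle

Let $\bar p_\beta$ be the Markov matrix on $C$ that agrees with $p_\beta$ off the diagonal, so that moves out of $C$ are rejected. It is reversible with respect to $w$. Put $\bar P_{l,n}=\bar p_{\beta_{l+1}}\cdots\bar p_{\beta_n}$. In this section, $(Z,D)$ stands for either $(\{f\},H')$ or $(F,H'')$.

LEMMA 5.2. — *If $T_1\le T_0$, $x\in C$ and $l<n$, then*
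$$\bar P_{l,n}(x,Z)=\frac{|Z|}{|F|}+O(e^{-\alpha\beta_1})+O\Big(\exp\Big(-c\sum_{k=l+1}^ne^{-D\beta_k}\Big)\Big). \tag{19}$$

*Proof.* — As measures on $C$, we have $w_{\beta_k}\bar p_{\beta_k}=w_{\beta_k}\ge w_{\beta_{k+1}}$. Hence $w_{\beta_{l+1}}\bar P_{l,n}\ge w_{\beta_n}\ge\mathbf 1_F$. The measure on the left has total mass $|F|+O(e^{-\alpha\beta_1})$, so
$$\big\|w_{\beta_{l+1}}\bar P_{l,n}-\mathbf 1_F\big\|_1=O(e^{-\alpha\beta_1}). \tag{20}$$

*Case $(F,H'')$.* The measure $w_{\beta_{l+1}}$ dominates the unit mass at each point of $F$. By (20), a chain started in $F$ at any time is outside $F$ at any given later time with probability $O(e^{-\alpha\beta_1})$.

By Lemmas 1.4 and 6.1, as in Lemma 5.1 (a), $\bar p|_{C\setminus F}$ has depth at most $H''$. By Lemma 4.3, the probability of avoiding $F$ from time $l$ to time $n$ is bounded by the last term of (19). The Markov property at the first visit to $F$ gives (19).

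*Case $(\{f\},H')$.* Since $F\ne E$, some $f_0\in F$ has a neighbour outside $F$. That neighbour has positive energy, so $\bar p(f_0,f_0)$ is bounded away from $0$ for large $\beta$.

Consider two independent copies of the chain. Their matrix $\bar p\otimes\bar p$ is reversible with respect to $w\otimes w$, and its conductances are products of those of $\bar p$. We join any $(x,y)$ to $(f_0,f_0)$ as follows. Choose $y'$, possibly equal to $y$, with $\bar p(y,y')\ge1/|C|$.

1. Move the first coordinate to $f_0$ along a self-avoiding path in $C$ with energies at most $U_x+H'$. Add one loop at $f_0$, if needed, to make the length even. Meanwhile let the second coordinate alternate between $y$ and $y'$. The conductance of this edge is at least $w(y)/|C|$.
2. Hold the first coordinate at $f_0$, and move the second from $y$ to $f_0$ along a self-avoiding path in $C$ with energies at most $U_y+H'$.

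These paths exist by Lemma 1.4. The total resistance is $O\big(e^{\beta H'}/(w(x)w(y))\big)$. By Lemma 6.1, the restriction of $\bar p\otimes\bar p$ to $C^2\setminus\{(f_0,f_0)\}$ has depth at most $H'$.

Make the two copies move together once both are at $f_0$. Lemma 4.3 then bounds $\|\bar P_{l,n}(x,\cdot)-\bar P_{l,n}(y,\cdot)\|_1$ by the last term of (19). Average over $y$ with weights proportional to $w_{\beta_{l+1}}(y)$, and use (20).

*End of the proof of Lemma 5.2.*

*Proof of $(\mathscr P_3)$ and $(\mathscr P_4)$.* — Decreasing $\lambda$ strengthens the assertion, so we may assume $\lambda<H-D$. Let $i,\theta,m,n$ be as in Definition 2.4. Take the largest $l\ge m$ such that $\sum_{k=l+1}^ne^{-D\beta_k}\ge e^{\lambda\theta}$. This sum is at most $2e^{\lambda\theta}$. If $C\ne E$, it follows that
$$\sum_{k=l+1}^ne^{-H\beta_k}\le2e^{-(H-D-\lambda)\theta}.$$
By (18), $P_{x,l}(\tau(C,l)>n)=1-O(e^{-\alpha\theta})$ for every $x\in C$. This is trivially true if $C=E$.

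Since $p|_C\le\bar p$, the measure $P_{x,l}(X_n\in\cdot\,,\ \tau(C,l)>n)$ is dominated by $\bar P_{l,n}(x,\cdot)$. We have just bounded the missing mass. Lemma 5.2 therefore gives
$$P_{x,l}\big(X_n\in Z,\ \tau(C,l)>n\big)=\frac{|Z|}{|F|}+O(e^{-\alpha\theta}).$$
Integrate these two estimates in $x$ against $P_{i,m}(X_l\in\cdot\mid\tau(C,m)>l)$, and take their quotient. This gives (6).

*End of the proof of $(\mathscr P_3)$ and $(\mathscr P_4)$.*

### 5.5. Cycles of depth zero

Here $C=\{f\}$, $H'=H''=0$ and $q(C)>0$. Properties $(\mathscr P_3)$ and $(\mathscr P_4)$ are trivial. Put
$$\kappa_k=1-p_{\beta_k}(f,f),\qquad \Pi_m^n=\prod_{k=m+1}^{n-1}(1-\kappa_k).$$
Then $q(C)\le\kappa_k\le q(C)+O(e^{-\alpha\beta_k})$, and
$$M(\varnothing)_{f,m}^{j,n}=q(f,j)e^{-\beta_nU_j^+}\mathbf 1_{n=m+1},\qquad M(C)_{f,m}^{j,n}=q(f,j)e^{-\beta_nU_j^+}\,\Pi_m^n.$$

Property $(\mathscr P_1)$ holds with $Q_m^n=\mathbf 1_{n=m+1}$. Property $(\mathscr P_2)$ holds with $Q_m^n=\kappa_n\Pi_m^n$ for the right class and $Q_m^n=\kappa_m\Pi_m^n$ for the left class. In both cases the relevant tail telescopes to $\Pi_m^n\le(1-q(C))^{n-m-1}$.

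Finally, each kernel $W$ in $(\mathscr P_5)$ is a constant multiple of $(1+O(e^{-\alpha\beta_{m+1}}))\kappa_n\Pi_m^n$. Hence $W_m^n=(1+O(e^{-\alpha\beta_{m+1}}))\,q(C)\,W_m^{n\to}$, which implies (5).

*End of the proof of Theorem 2.5.*

## CONCLUSION

The uniformity in the schedule comes from Lemma 4.1. A monotone schedule crosses each range of temperatures only once, so the cost of updating a constant-temperature test function is summable at any speed of cooling. Lemma 4.3 and Proposition 4.4 use neither reversibility nor cycles, and apply to other matrices with entries in $\mathscr R$. The constants $T_0,\alpha,b,c$ depend on the landscape, as they do in [2], and we have not estimated that dependence.

## 6. APPENDIX

We prove the classical facts on Green functions used above. Let $P$ be a Markov matrix on a finite set $\Omega$, reversible with respect to positive weights $w$. The *conductance* of $xy$ is $\gamma(x,y)=w(x)P(x,y)=\gamma(y,x)$. The *resistance* of a path is the sum of $1/\gamma$ over its steps. Let $R(y,y')$ be the least resistance of a path from $y$ to $y'$.

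LEMMA 6.1. — *Let $A\subset\Omega$ be such that $\Omega\setminus A$ can be reached from every point of $A$. Let $G$ be the Green matrix of $P|_A$. Put $g(x,y)=G(x,y)/w(y)$ on $A^2$, and $g=0$ elsewhere. Then $g$ is symmetric, and for $x\in A$, $y,y'\in\Omega$ and $j\notin A$,*
$$g(x,y)\le g(x,x)\le R(x,j),\qquad |g(x,y)-g(x,y')|^2\le g(x,x)\,R(y,y').$$

*Proof.* — The matrix $G$ is finite by the hypothesis on $A$, and $g$ is symmetric by reversibility. The first inequality follows from $G(y,x)\le G(x,x)$.

The function $\psi=g(\cdot,x)$ vanishes outside $A$. For $y\in A$ it satisfies
$$\sum_{y'}\gamma(y,y')\big(\psi(y)-\psi(y')\big)=\mathbf 1_{y=x}.$$
Multiplying by $\psi(y)$ and summing over $y$ gives
$$\sum_{\{y,y'\}}\gamma(y,y')\big(\psi(y)-\psi(y')\big)^2=g(x,x).$$
The Cauchy–Schwarz inequality along a self-avoiding path of least resistance gives the last inequality of the lemma. Taking $y=x$ and $y'=j$ in it gives $g(x,x)\le R(x,j)$.

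*End of the proof of Lemma 6.1.*
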